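# IMITATING THE $L_1$ ORACLE THRESHOLD IN GAUSSIAN WAVELET DENOISING: THE CONSTANTS 1 AND 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of length $n$, observed in Gaussian white noise of known variance $\sigma^2$, is estimated by keeping the $k$ largest coefficients in an orthonormal basis. We ask how close a data-driven $k$ can come, for every signal and with probability tending to one, to the oracle that minimizes the realized $L_1$ error of the reconstruction. In any basis, the oracle's error per sample can be matched up to $O(\sigma/\sqrt{\log n})$. For periodic bases of bounded, compactly supported wavelets this order is optimal. In these bases the best possible ratio to the oracle is 1 when the oracle's error per sample is much larger than $\sigma/\sqrt{\log n}$. It is exactly 3 when that error is much smaller than $\sigma/\sqrt{\log n}$ and at least $\sigma n^{-1/2}(\log n)^6$. The first bound rests on an analogue of Stein's risk estimate for absolute loss.

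**Mathematics Subject Classification.** 62G05, 62G08, 62C20, 42C40.

**Keywords and phrases.** Hard thresholding, random thresholding, oracle inequality, absolute loss, deconvolution, wavelets.

## 1. Introduction

Consider the observations

$$z_i=s_i+\sigma e_i,\qquad i=1,\dots,n,$$

where $s\in\mathbb R^n$ is arbitrary, the $e_i$ are independent $N(0,1)$ variables and $\sigma$ is known. In an orthonormal basis $(\psi_j)$ of $\mathbb R^n$ the data become $y_j=\langle z,\psi_j\rangle=\mu_j+\sigma\varepsilon_j$, again with independent $N(0,1)$ errors. Let $\hat s_k$ be the signal rebuilt from the $k$ coefficients of largest modulus. The problem is to choose $k$.

Lavielle and Ludeña [12] choose it by a random threshold. In their Section 6.2 they compare the result with two oracles, which know $s$ and minimize the realized $L_1$ or $L_2$ error of the reconstruction. The first oracle has error

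$$L^\star=\min_{0\le k\le n}L(k),\qquad L(k)=\|\hat s_k-s\|_1=\sum_{i=1}^n|\hat s_k(i)-s_i|.$$

On one test signal they report an average ratio $L(\hat k)/L^\star$ of 1.05. We ask whether any rule can have a ratio close to 1 for every signal and, if not, what the best ratio is.

For squared error, Stein's risk estimate [16] is the usual tool for such questions [8], and Jiang and Zhang [11] prove that a data-driven soft threshold has risk ratio tending to 1 over a wide range of signals. Exact minimax constants are also known for $\ell_r$ losses on the coefficients [1]. These results do not apply to $L(k)$, which is not a sum over coefficients. Even $L(0)/n=\|s\|_1/n$ can only be estimated at the rate $\sigma/\sqrt{\log n}$ ([5], see also [13]).

For $L_1$ loss, minimum distance selection gives the factor 3 when the candidates are independent of the data used to select among them. This goes back to Yatracos [17] and Devroye and Lugosi [7], and Goldenshluger [10] treats Gaussian noise. Bousquet, Kane and Moran [3] show that 3 is optimal for specially constructed families of densities. In our problem the candidates are prescribed, and they depend discontinuously on the same noise that is used for selection. Neither the upper nor the lower bound carries over directly.

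We prove three results, all with high probability.

- In any orthonormal basis, there is a rule with $L(\hat k)\le L^\star+C\sigma n/\sqrt{\log n}$ for every $s$.
- In a periodic, compactly supported wavelet basis (conditions **W1** and **W2** below), there is a rule with $L(\hat k)\le(3+o(1))L^\star+C\sigma\sqrt n(\log n)^5$ for every $s$.
- In every such wavelet basis the factor 3 cannot be lowered, at any level of $L^\star$ from $\sigma\sqrt n$ up to $o(\sigma n/\sqrt{\log n})$. The order of the remainder in the first bound is also optimal.

The lower bound covers all rules, including randomized ones and the rule of [12]. It is a worst-case statement over all signals, and says nothing about smoothness classes. We do not determine the best ratio when $L^\star$ is of the exact order $\sigma n/\sqrt{\log n}$, and the constants in our procedures are not tuned for practical use.

Section 2 describes the procedures and states the theorems, which are proved in Sections 3 to 5. Section 6 treats other denoisers and the $L_2$ oracle. Auxiliary proofs are collected in the Appendix.

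## 2. Describing the procedures

Dividing by $\sigma$, we take $\sigma=1$. Set $[y]_t=y\mathbb 1\{|y|>t\}$ and $H_tx=\sum_j[\langle x,\psi_j\rangle]_t\psi_j$. Order the observations as $|y_{(1)}|\ge\dots\ge|y_{(n)}|$, and put $t_k=|y_{(k+1)}|$, with $t_n=0$. Almost surely,

$$\hat s_k=H_{t_k}z,\qquad L^\star=\min_{t\ge0}\|H_tz-s\|_1.$$

We write $\varphi$ for the standard normal density and $\Delta_n=n/\sqrt{\log n}$. The letter $C$ denotes constants that are absolute or, for wavelet bases, depend only on the number $D$ in **W2**. Throughout, $n$ is assumed larger than such a constant.

### 2.1. An estimate of the absolute loss

Fix a real even Schwartz function $K$ whose Fourier transform $\hat K$ equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $K_T(x)=TK(Tx)$. For $T_0^2=(\log n)/128$, let $K^\sharp$ have Fourier transform $\hat K(\omega/T_0)\mathrm e^{\omega^2/2}$. This is a deconvolution kernel in the sense of [15]: $K^\sharp*\varphi=K_{T_0}$. Bounding its $L_1$ norm by the $L_2$ norms of its transform and of the derivative of its transform gives

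$$1\le B:=\int|K^\sharp|\le CT_0^{3/2}\mathrm e^{2T_0^2}\le n^{1/50}.\tag{1}$$

Let $F:\mathbb R^n\to\mathbb R^n$ be a Borel estimator with residual $\rho(z)=F(z)-z$. Put $g(r,v)=|r+v|-|r|$, and let $\mathbf 1_i$ be the $i$-th unit vector. Define

$$\hat L(F)=\sum_{i=1}^n\Big\{|\rho_i(z)|+\iint g\big(\rho_i(z+(v-w)\mathbf 1_i),v\big)\,\varphi(v)K^\sharp(w)\,\mathrm dv\,\mathrm dw\Big\}.\tag{2}$$

Moving one observation at a time is in the spirit of Efron's conditional covariance penalties [9]. The following result is proved in the Appendix.

**Proposition 2.1.** *For every $s$, the error $Y=\hat L(F)-\|F(z)-s\|_1$ has the following properties.*

1. *$Y=Y_1+Y_2$, where $|Y_1|\le C\Delta_n$ and $\mathbb EY_2=0$.*
2. *If each $\rho_i$ is $\Lambda$-Lipschitz for the Euclidean norm, with $\Lambda\ge1$, then $\mathbb EY_2^2\le68\Lambda^2B^2n$.*
3. *If $F$ is a fixed orthogonal projection, then $\mathbb P(|Y|>C\Delta_n+x)\le2\exp(-x^2/(50B^2n))$ for all $x>0$.*

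### 2.2. A first rule, for any basis

Set $\tau=n^{1/16}$ and $h=\tau^{-3}$. The rule is as follows.

i) For each multiple $t$ of $h$ in $[0,\tau]$, let $F_t$ apply the map $y\mapsto y\min\{1,(|y|-t)_+/h\}$ to every coefficient. Put these estimators in a list $\mathcal F$.

ii) For each $k$ with $t_k>\tau$ and $\|\hat s_k-z\|_1\le2n$, let $A$ be the set of indices of the $k$ largest coefficients. Add to $\mathcal F$ the projection $P_A$ onto the span of $(\psi_j)_{j\in A}$. The set $A$ is held fixed when (2) is computed.

iii) Minimize $\hat L(F)+\|\hat s_k-F(z)\|_1$ over $F\in\mathcal F$ and $0\le k\le n$. Let $\hat k_1$ be a minimizing $k$ and $\hat V$ the minimum.

**Theorem 2.1.** *There is an absolute constant $C_1$ such that, for every orthonormal basis and every $s$, with probability at least $1-n^{-1/6}$,*

$$L(\hat k_1)-C_1\Delta_n\le\hat V\le L^\star+C_1\Delta_n.$$

*In particular, $L(\hat k_1)\le L^\star+2C_1\Delta_n$.*

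### 2.3. A second rule, for wavelet bases

We now make two assumptions on the basis.

**W1.** The length $n$ is a power of two, and sample indices are taken modulo $n$. The basis consists of the constant vector and, for each *scale* $\ell\in\{2,4,\dots,n\}$, the $n/\ell$ translates of a vector $\psi^{(\ell)}$ by multiples of $\ell$.

**W2.** For an integer $D$ independent of $n$, the vector $\psi^{(\ell)}$ vanishes outside the arc $[-D\ell,D\ell]$ and is bounded by $D\ell^{-1/2}$.

These conditions hold for the periodic discrete transform built from any bounded, compactly supported orthonormal wavelet, since the entries of $\psi^{(\ell)}$ are inner products of a wavelet with the finest scaling functions. Examples are the Haar and Daubechies bases, and the symmlets used in [12].

By the *support* of $\psi_j$ we mean the corresponding translate of the arc in **W2**. We write $\ell_j$ for its scale, and give the constant vector scale $n$ and full support. Then $\|\psi_j\|_1\le C\sqrt{\ell_j}$ and $\sum_{\ell_j=\ell}|\psi_j(i)|\le C/\sqrt\ell$. Hence, with $|||x|||=\sum_j\sqrt{\ell_j}\,|\langle x,\psi_j\rangle|$,

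$$\sqrt\ell\sum_{\ell_j=\ell}|\langle x,\psi_j\rangle|\le C\|x\|_1,\qquad\|x\|_1\le C|||x|||,\qquad|||x|||\le C(\log n)\|x\|_1.\tag{3}$$

Set $a=(\log n)^{-3}$ and $M=\lfloor(\log n)^3\rfloor$. The second rule combines minimum distance selection [7, 17] with a standard splitting of Gaussian data (see [14]).

i) Draw an independent $\zeta\sim N(0,I_n)$. Put $z^+=z+a\zeta$ and $z^-=z-\zeta/a$, which are independent. Let $y_j^+$ be the coefficients of $z^+$.

ii) For each $k$, put $d_j=[y_j]_{t_k}-[y_j^+]_{t_k}$. Let $J_k$ contain the $M$ indices with largest $\sqrt{\ell_j}\,|d_j|$, and set

$$f_k=H_{t_k}z^++\sum_{j\in J_k}d_j\psi_j.$$

iii) Let $v_{kl}(i)=1$ if $f_k(i)>f_l(i)$, and $v_{kl}(i)=-1$ otherwise. Set $\|x\|_V=\max_{k,l}|\langle x,v_{kl}\rangle|$.

iv) Let $\hat k_2$ minimize $\|\hat s_k-z^-\|_V$.

**Theorem 2.2.** *Assume* **W1** *and* **W2***. For every $s$, with probability at least $1-C/n$,*

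$$L(\hat k_2)\le\Big(3+\frac C{\log n}\Big)L^\star+C\sqrt n(\log n)^5.$$

### 2.4. The best constant

A *rule* is any $\hat k\in\{0,\dots,n\}$ computed from $z$ and, possibly, from independent randomness.

**Theorem 2.3.** *Assume* **W1** *and* **W2***, and let $0<\eta<1$. There are $c>0$ and $n_0$, depending only on $\eta$ and $D$, such that the following holds. For $n\ge n_0$, every $\delta\in[n^{-1/2},c/\sqrt{\log n}]$ and every rule $\hat k$, some signal $s$ satisfies*

$$\mathbb P_s\Big(|L^\star-n\delta|\le\eta n\delta\ \text{ and }\ L(\hat k)\ge(3-\eta)n\delta\Big)\ge1-\eta.$$

Taking $\eta=1/4$ and $\delta=c/\sqrt{\log n}$ shows that the order $\Delta_n$ in Theorem 2.1 is optimal.

For a sequence $(\delta_n)$, let $c^\star$ be the infimum of the numbers $x\ge1$ for which some sequence of rules satisfies

$$\sup_s\mathbb P_s\big(L(\hat k)>xL^\star,\ L^\star\ge n\delta_n\big)\to0.$$

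**Corollary 2.1.** *Assume* **W1** *and* **W2***. Then*

$$c^\star=\begin{cases}1&\text{if }\delta_n\sqrt{\log n}\to\infty,\\[2pt]3&\text{if }\delta_n\sqrt{\log n}\to0\text{ and }\delta_n\ge n^{-1/2}(\log n)^6.\end{cases}$$

*Proof.* Use Theorems 2.1 and 2.2 for the upper bounds, and Theorem 2.3 with $\delta=2\delta_n$ for the lower bound. □

**Remark 2.1.** A single rule attains both constants. Use $\hat k_1$ if $\hat V>2C_1\Delta_n$, and $\hat k_2$ otherwise. On the events of Theorems 2.1 and 2.2, the first case gives $L^\star\ge C_1\Delta_n$, so $L(\hat k_1)\le3L^\star$. The second gives $L^\star\le3C_1\Delta_n$, so $L(\hat k_2)\le L^\star+C\Delta_n$.

## 3. Proof of Theorem 2.1

The projections in $\mathcal F$ are random. The next lemma places them in a small deterministic family.

**Lemma 3.1.** *Let $\mathcal A$ be the family of sets $A\subset\{j:|\mu_j|\ge\tau/2\}$ with $\|s-P_As\|_1\le4n$. Then $|\mathcal A|\le(2n+1)^{68n/\tau}$.*

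*Proof.* Round each coordinate of $s-P_As$ towards zero to a multiple of $\tau$. The result is $\tau$ times an integer vector of $\ell_1$ norm at most $4n/\tau$, so it has at most $(2n+1)^{4n/\tau}$ possible values. The rounding error has sup norm at most $\tau$ and $\ell_1$ norm at most $4n$. Its squared Euclidean norm is therefore at most $4n\tau$.

If $A$ and $A'$ give the same rounded vector, then

$$(\tau/2)^2\,|A\triangle A'|\le\|P_As-P_{A'}s\|_2^2\le16n\tau.$$

So each rounded vector comes from at most $(n+1)^{64n/\tau}$ sets. □

Let $\Omega_n$ be the event on which $\|e\|_1\le n$, $\|e\|_2\le2\sqrt n$, $\max_j|\varepsilon_j|\le\tau/2$, and each grid interval $(t,t+h]$ contains at most $2nh$ of the $|y_j|$. Since $\mathbb E|e_i|<0.8$ and $|y_j|$ has density below $0.8$, Gaussian tail bounds and Hoeffding's inequality give $\mathbb P(\Omega_n^c)\le1/n$.

**1) The loss estimates are accurate.** On $\Omega_n$, each $P_A\in\mathcal F$ has $|\mu_j|\ge\tau/2$ for $j\in A$, and $\|s-P_As\|_1\le2n+\sqrt n\|e\|_2\le4n$. Thus $A\in\mathcal A$.

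Apply part 3 of Proposition 2.1, with $x=\Delta_n$, to all $A\in\mathcal A$. By (1), the total failure probability is at most

$$2\exp\Big(68n^{15/16}\log(2n+1)-\frac{n^{24/25}}{50\log n}\Big)\le\frac1n.$$

There are at most $\tau^4+1$ maps $F_t$, and their residuals are $(3+\tau^4)$-Lipschitz. By part 2 and Chebyshev's inequality, all of them have $|Y_2|\le\Delta_n$, except with probability at most $C\tau^{12}B^2n/\Delta_n^2\le Cn^{-0.21}\log n$. So, with probability at least $1-n^{-1/6}$, the event $\Omega_n$ holds and

$$\max_{F\in\mathcal F}\big|\hat L(F)-\|F(z)-s\|_1\big|\le C\Delta_n.\tag{4}$$

The triangle inequality then gives $L(\hat k_1)\le\hat V+C\Delta_n$.

**2) The oracle is close to the list.** Let $L(k)=L^\star$. If $t_k>\tau$, then

$$\|\hat s_k-z\|_1\le L^\star+\|e\|_1\le2n,$$

because $L^\star\le L(n)=\|e\|_1$. Hence $\hat s_k=F(z)$ for some $F\in\mathcal F$.

If $t_k\le\tau$, take the grid point $t$ with $t\le t_k<t+h$. The vectors $\hat s_k$ and $F_t(z)$ differ in at most $2nh$ coefficients, each by at most $2\tau$. Therefore

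$$\|\hat s_k-F_t(z)\|_1\le\sqrt n\cdot2\tau\sqrt{2nh}\le3n\tau^{-1/2}\le\Delta_n.$$

In both cases (4) gives $\hat V\le L^\star+C\Delta_n$. □

## 4. Proof of Theorem 2.2

Hard thresholding is discontinuous. Apart from a few coefficients, however, a small perturbation changes it by much less than its own error. Put $\kappa=2\sqrt{\log n}$ and $\alpha=a\kappa$, so that $\alpha\kappa=4(\log n)^{-2}$.

**Lemma 4.1.** *Fix a set $I$ of indices, in any orthonormal basis. With probability at least $1-n^{-2}$ the following holds. For every $t\ge0$ and every $y'$ with $\max_j|y_j'-y_j|\le\alpha$, there is $J\subset I$ with $|J|\le C\log n$ such that, for $p=1,2$,*

$$\sum_{j\in I\setminus J}\big|[y_j]_t-[y_j']_t\big|^p\le C\alpha\kappa\,S_p,\qquad S_p=\sum_{j\in I}\big|[y_j]_t-\mu_j\big|^p.$$

*Proof.* Consider at most $n$ independent variables with continuous laws. Let $N(U)$ be the number that fall in $U$, and let $\nu(U)=\mathbb EN(U)$. With probability at least $1-2n^{-4}$, every interval $U$ satisfies

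$$\nu(U)/2-C\log n\le N(U)\le2\nu(U)+C\log n.\tag{5}$$

To see this, cut the line into at most $n$ cells of $\nu$-mass 1. Apply the Chernoff bounds $\mathbb P(N\ge2\nu+x)\le\mathrm e^{-x}$ and $\mathbb P(N\le\nu/2-x)\le\mathrm e^{-x}$, with $x=6\log n$, to all unions of consecutive cells. Any interval lies between two such unions (the smaller possibly empty) whose masses are within 2 of its own.

We use (5) for the $|y_j|$ over each of the sets $\{j\in I:|\mu_j|\ge u\}$ and $\{j\in I:|\mu_j|<u\}$, $u\ge0$. At most $2n$ of these sets are distinct and nonempty. We also use it over $I$ for the variables equal to $|y_j|$ when $|\varepsilon_j|\ge1$ and to $-|y_j|$ otherwise. All these bounds hold together with probability at least $1-n^{-2}$.

Let $G_1=\{j\in I:|y_j|>t\}$ and $G_2=\{j\in I:\big||y_j|-t\big|\le\alpha\}$. The difference $[y_j]_t-[y_j']_t$ is at most $t+\alpha$ in modulus on $G_2$, at most $\alpha$ on $G_1\setminus G_2$, and zero elsewhere.

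*Size of $G_1$.* By symmetry take $\mu_j\ge0$. Then

$$\mathbb P(|y_j|>t)\le2\mathbb P(\varepsilon_j>t-\mu_j)\le C\,\mathbb P(\varepsilon_j>t-\mu_j,\ \varepsilon_j\ge1).$$

A kept coefficient with $|\varepsilon_j|\ge1$ contributes at least 1 to $S_p$. So (5) gives $|G_1|\le CS_p+C\log n$.

*Size of $G_2$.* If $|x-x'|\le2/\kappa$, then $\varphi(x)\le\mathrm e^4\varphi(x')+n^{-2}$, as one sees by treating $|x|\le\kappa$ and $|x|>\kappa$ separately. Hence

$$\mathbb P(j\in G_2)\le C\alpha\kappa\,\mathbb P(|y_j|\in U)+Cn^{-2}$$

for $U=(t,t+1/\kappa]$, and also for $U=(t-1/\kappa,t]$ when $t>1$.

If $t\le1$, use the first interval to get $|G_2|\le C\alpha\kappa|G_1|+C\log n$. If $t>1$, use the first interval when $|\mu_j|<t/2$ and the second when $|\mu_j|\ge t/2$. In either case, $|y_j|\in U$ forces $|[y_j]_t-\mu_j|\ge t/2$. For all $t$ we thus obtain from (5)

$$|G_2|\le C\alpha\kappa\,S_p/\max(1,t)^p+C\log n.$$

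Now put $\lceil C\log n\rceil$ elements of each of $G_1$ and $G_2$ into $J$, or all of them if there are fewer. □

With probability at least $1-2/n$ we have $\max_j|y_j^+-y_j|\le\alpha$. Apply the lemma to each scale. In total at most $C(\log n)^2\le M$ indices are removed. By the choice of $J_k$ and by (3), with probability at least $1-C/n$,

$$\|f_k-\hat s_k\|_1\le C\alpha\kappa\,|||\hat s_k-s|||\le\frac C{\log n}L(k)\qquad\text{for all }k.\tag{6}$$

Next, condition on $z^+$. Each difference $f_k-f_l$ lies in the span of one vector $H_tz^+-H_{t'}z^+$ and at most $2M$ basis vectors. It therefore lies in one of at most $(n+1)^{2M+2}$ subspaces of dimension at most $2M+1$, all determined by $z^+$.

The vectors in a $d$-dimensional subspace of $\mathbb R^n$ have at most $(n+1)^d$ distinct positivity sets ([7], Chap. 4). So all the $v_{kl}$ belong to a subset of $\{-1,1\}^n$ that is determined by $z^+$ and has log-cardinality at most $CM\log n$. The vector $z^--s$ is independent of $z^+$, with law $N(0,(1+a^{-2})I_n)$. A union bound gives, with probability at least $1-1/n$,

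$$\|z^--s\|_V\le\Gamma:=C\sqrt n(\log n)^5.$$

Let $k=\hat k_2$, let $L(l)=L^\star$, and put $d=\|f_k-\hat s_k\|_1+\|f_l-\hat s_l\|_1$. Since $\|f_k-f_l\|_1=\langle f_k-f_l,v_{kl}\rangle$ and $\|\cdot\|_V\le\|\cdot\|_1$,

$$\|\hat s_k-\hat s_l\|_1\le\|\hat s_k-\hat s_l\|_V+2d\le2\|\hat s_l-z^-\|_V+2d\le2L^\star+2\Gamma+2d.$$

By (6), $L(k)\le3L^\star+2\Gamma+C(L(k)+L^\star)/\log n$. Solving for $L(k)$ proves the theorem. □

## 5. Proof of Theorem 2.3

As in [3], we look for many candidates at distance 1 from a common center and at distance 2 from each other. Here thresholding itself must produce them, and no threshold may come closer to the center. The construction rests on two lemmas, proved in the Appendix.

The first says that thresholding can inflate the $L_1$ norm by a large factor, over a whole interval of thresholds.

**Lemma 5.1.** *There are a power of two $\beta\ge4$ and a constant $C_0$, depending only on $D$, with the following property. Let $J\ge\max(\beta,C_0)$ be an integer and $b$ a power of two. Put $b_J=b\beta^{2J}$ and $m_u=\sqrt b\,\beta^J$, and assume $n\ge(4D+1)b_J$. Then there is a combination $u$ of basis vectors of scale at most $b_J$, all supported in one arc of length $(4D+1)b_J$, such that:*

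*(a) the nonzero coefficients of $u$ have modulus in $(1/J,C_0]$, and the sum of $\sqrt{\ell_j}$ over them is at most $C_0Jm_u$;*

*(b) $\|u\|_1\le C_0m_u$, and $\|H_tu\|_\infty\le C_0J/\sqrt b$ for all $t\ge 0$;*

*(c) $\|H_tu\|_1\ge Jm_u/2$ for $\beta^{-1/4}\le t\le\mathrm e\beta^{-1/4}$.*

The second says that the most likely value of a centered variable can be moved almost invisibly. Matching Fourier transforms near the origin is a standard device in lower bounds; see for example [4].

**Lemma 5.2.** *Let $T\ge1$, let $\gamma>0$ be below a small absolute constant, and put $A=\gamma^2/T$. There are laws $\pi_v$, $|v|\le A$, whose characteristic functions agree on $[-T,T]$, such that $r\sim\pi_v$ satisfies*

$$\mathbb Er=0,\quad\mathbb Er^2\le C/T^2,\quad\mathbb E|r-v|\le|v|+C\gamma A,\quad\mathbb E|r|\ge2(1-C\gamma)|v|.$$

We prove the theorem with $7\eta$ in place of $\eta$, which suffices. Put $W=\lceil1/\eta\rceil$. We shall choose integers $J$ and $Q$, then $\gamma$, then $c$. Constants $C_*$ may depend on $D,W,J,Q$, but not on $\gamma,c,n,\delta$. All $o(\cdot)$ terms are uniform in $\delta$.

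**1) The deterministic part of the signal.** Set

$$T=\sqrt{6\log n},\qquad A=\gamma^2/T,\qquad R=\lceil\log J\rceil,\qquad P=5QR(W+1).$$

Define $\lambda>0$ by

$$\mathbb E|\varepsilon_1|\mathbb 1\{|\varepsilon_1|>\lambda\}=2\varphi(\lambda)=K_0\delta,$$

where $K_0$ depends only on $D$ and is fixed in step 3. Then $\lambda\to\infty$ and $\lambda\le C\sqrt{\log n}$. Put $\lambda_q=\lambda\mathrm e^{q/Q}$ for integers $q$.

Let $b$ be the smallest power of two with $\lambda_{P+QR}\,C_0J/\sqrt b\le A$. Then $\sqrt b\le C_*\lambda/A$, so Lemma 5.1 applies for large $n$. Take $u$ from that lemma. By (a) and (c),

$$\Psi:=\sum_{|i|\le QR}\|H_{\mathrm e^{i/Q}}u\|_1\quad\text{satisfies}\quad QJm_u/2\le\Psi\le C_*\sqrt b.$$

For $-QR\le q\le P+QR$, let $f^{(q)}$ be a sum of $n_q=\lfloor n\delta/(\lambda_q\Psi)\rfloor$ translates of $\lambda_qu$. Note that $n_q\to\infty$. Place all the translates in consecutive disjoint arcs of length $(4D+1)b_J$, and call their union $Z$. By **W1**, thresholding acts separately on each translate.

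Put $f=\sum_qf^{(q)}$, $\theta_j=\langle f,\psi_j\rangle$ and $w_j=\|\psi_j\|_1$. The definitions give

$$|Z|\le C_*n\delta/A,\qquad\sum_{\theta_j\ne0}w_j\le C_*n\delta/\lambda=o(n\delta).\tag{7}$$

Choose $J$ and $Q$ so large that, for every $p$,

$$\|f\|_1\le\frac{CWR}J\,n\delta\le\eta n\delta,\qquad\sum_{\lambda_{p-1}\le|\theta_j|\le\lambda_{p+2}}w_j|\theta_j|\le\frac CQ\,n\delta\le\eta n\delta.\tag{8}$$

The first bound uses (b). The second uses (a) and the fact that a given coefficient of $u$ falls in the stated range for at most four values of $q$.

For $0\le p<P$, set

$$U_p=\sum_{|q-p|\le QR}H_{\lambda_p}f^{(q)}.$$

By (a), the threshold $\lambda_p$ removes all of $f^{(q)}$ if $q<p-QR$, and keeps all of it if $q>p+QR$. Thus

$$\|U_p\|_1=(1+o(1))n\delta,\qquad\|U_p\|_\infty\le A,\qquad\|H_{\lambda_p}f-f-U_p\|_1\le\eta n\delta.\tag{9}$$

Moreover, $U_p$ and $U_{p'}$ live on disjoint sets when $|p-p'|>2QR$.

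For $c$ small, (7) gives $|Z|\le n/4$. Among the basis vectors of scale 2 whose supports miss $Z$, choose disjoint index sets $I_0$ and $I_1$ with $|I_0|=n/8$ and $|I_1|=\lceil K_0n\delta/\lambda_P\rceil$. Then $|I_1|\to\infty$ and $|I_1|=o(n\delta)$. Put $f'=\lambda_P\sum_{j\in I_1}\psi_j$.

**2) The priors.** For $1\le m\le W$, put $p_m=5QRm$. Under prior $m$, let $s=f+f'+r$. Here $r_i=0$ outside $Z$, and the $r_i$, $i\in Z$, are independent with laws $\pi_{U_{p_m}(i)}$.

By Fourier inversion, the densities of $z_i$ under two priors differ by at most $\mathrm e^{-T^2/2}=n^{-3}$. They have the same mean and bounded variance. Integrating within distance $n$ of the mean, and using Chebyshev's inequality beyond it, bounds their total variation distance by $C/n^2$. So the $W$ laws of $z$ are within $C/n$ of each other.

By (7), we can choose $\gamma$ so that the constants of Lemma 5.2 satisfy $C\gamma A|Z|\le\eta n\delta$ and $2C\gamma\le\eta$. Each $\|U_p-r\|_1$ has variance at most $C|Z|/T^2=o((n\delta)^2)$, and the number of values of $p$ is fixed. So, under prior $m$, with probability tending to one,

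$$\begin{aligned}\|U_p-r\|_1&\ge(1-\eta)n\delta&&\text{for all }p,\\\|U_{p_m}-r\|_1&\le(1+2\eta)n\delta,\\\|U_p-r\|_1&\ge(3-2\eta)n\delta&&\text{if }|p-p_m|>2QR.\end{aligned}\tag{10}$$

The first line uses $\mathbb E|U_p(i)-r_i|\ge|U_p(i)|$. The third uses this bound where $U_{p_m}(i)=0$, and the lower bound on $\mathbb E|r_i|$ elsewhere.

**3) Extreme thresholds.** By the first inequality in (3),

$$C\|H_tz-s\|_1\ge\begin{cases}\sum_{j\in I_0}|\varepsilon_j|\mathbb 1\{|\varepsilon_j|>\lambda\}&\text{for all }t\le\lambda,\\[2pt]\lambda_P\,\#\{j\in I_1:|\lambda_P+\varepsilon_j|\le\lambda_P\}&\text{for all }t\ge\lambda_P.\end{cases}$$

The right sides have means $K_0n\delta/8$ and $(1/2+o(1))K_0n\delta$, and variances at most $C_*n\delta\lambda=o((n\delta)^2)$. Fix $K_0$ large. With probability tending to one, all these thresholds then have loss at least $4n\delta$.

**4) Intermediate thresholds.** Let $\mathcal J$ index the basis vectors whose supports meet $Z$. For $j\in\mathcal J$ we have $y_j=\theta_j+x_j$, where $x_j=\varepsilon_j+\xi_j$ and $\xi_j=\langle r,\psi_j\rangle$. The variable $\xi_j$ is independent of $\varepsilon_j$, and $\mathbb E\xi_j^2\le C/T^2$. For $\lambda_p\le t<\lambda_{p+1}$ with $0\le p<P$,

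$$\big|[y_j]_t-[\theta_j]_{\lambda_p}\big|\le\begin{cases}|x_j|\mathbb 1\{|x_j|>\lambda\}&\text{if }\theta_j=0,\\|\theta_j|+|x_j|&\text{if }\lambda_{p-1}\le|\theta_j|\le\lambda_{p+2},\\(Q+1)|x_j|&\text{otherwise.}\end{cases}\tag{11}$$

By (7), $\sum_{\theta_j\ne0}w_j|x_j|$ has expectation $o(n\delta)$.

For the first case of (11), let $\bar\lambda\le\lambda$ be the value of $\lambda$ at $\delta=c/\sqrt{\log n}$, so that $\bar\lambda^2=O(\log\log n)$. Splitting according to whether $|\xi_j|\le1/\bar\lambda$ gives, for large $n$,

$$\mathbb E|x_j|\mathbb 1\{|x_j|>\lambda\}\le C\varphi(\bar\lambda-1/\bar\lambda)+C\bar\lambda^2/T^2\le Cc/T.$$

Also $\sum_{j\in\mathcal J}w_j\le C(|Z|+\sqrt n)\le C_*n\delta/A$, since $n\delta\ge\sqrt n$. The first case therefore contributes a weighted sum with expectation at most $C_*c\,n\delta/\gamma^2$. Choose $c$ so that this is at most $\eta^2n\delta$.

Put $G_t=\sum_{j\in\mathcal J}[y_j]_t\psi_j$. By Markov's inequality, (8), (9) and (11), with probability at least $1-\eta-o(1)$,

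$$\|G_t-f-U_p\|_1\le4\eta n\delta\qquad\text{for all }0\le p<P,\ \lambda_p\le t<\lambda_{p+1}.\tag{12}$$

On $Z$ we have $H_tz-s=G_t-f-r$, and $U_p-r$ vanishes outside $Z$. So (12) implies

$$\|H_tz-s\|_1\ge\|U_p-r\|_1-4\eta n\delta.\tag{13}$$

Now take $t=\lambda_{p_m}$, which lies in $[2\lambda,\lambda_P/2]$. The error in a coefficient $j\in I_1$ is at most $2|\varepsilon_j|$. The coefficients outside $\mathcal J\cup I_1$ are pure noise, and $\sum_jw_j\le Cn$. Hence

$$\mathbb E\|H_tz-G_t-f'\|_1\le C|I_1|+Cn\varphi(2\lambda)=o(n\delta).$$

With (10) and (12), this gives $L^\star\le(1+7\eta)n\delta$, outside a further event of probability $o(1)$. Step 3, (10) and (13) give $L^\star\ge(1-5\eta)n\delta$.

**5) Conclusion.** The $W$ intervals $[\lambda_{p_m-2QR},\lambda_{p_m+2QR+1})$ are disjoint, and the $W$ laws of $z$ are within $C/n$ of each other. So there is an $m$ such that, under prior $m$, the threshold $t_{\hat k}$ falls in the $m$-th interval with probability at most $\eta+C/n$.

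Outside that interval, step 3, (10) and (13) give $L(\hat k)\ge(3-6\eta)n\delta$. All the required bounds thus hold together with probability at least $1-3\eta$ under prior $m$. This probability is an average over $s$, so some fixed $s$ does at least as well. □

## 6. Some extensions

### 6.1. Other denoisers

The estimate (2) does not rely on thresholding. Let $F_1,\dots,F_N$ be estimators whose residuals have $\Lambda$-Lipschitz coordinates, with $\Lambda\ge1$, and let $\hat m$ minimize $\hat L(F_m)$. Bound the maximum of the variables $|Y_2|$ by their Euclidean norm. Proposition 2.1 then gives, for every $s$,

$$\mathbb E\Big(\|F_{\hat m}(z)-s\|_1-\min_m\|F_m(z)-s\|_1\Big)\le C\Delta_n+17\Lambda\sqrt N\,n^{13/25}.$$

Proximal maps of convex penalties have $\Lambda=1$, and so do their averages. This covers soft thresholding, its translation-invariant version, and total variation denoising.

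### 6.2. The $L_2$ oracle

The second oracle of [12] shows no such transition. In the procedure of Section 2.3, let $J_k$ contain the $M$ indices with largest $|d_j|$, and let $\hat k_3$ minimize $\|f_k-z^-\|_2$.

**Proposition 6.1.** *For every orthonormal basis and every $s$, with probability at least $1-C/n$,*

$$\|\hat s_{\hat k_3}-s\|_2\le\Big(1+\frac C{\log n}\Big)\min_k\|\hat s_k-s\|_2+C(\log n)^5.$$

*Proof.* Lemma 4.1, with $p=2$ and $I$ the set of all indices, gives $\|f_k-\hat s_k\|_2\le C\|\hat s_k-s\|_2/\log n$ for all $k$. By Gaussian concentration and a union bound, the projections of $z^--s$ on the subspaces of Section 4 all have norm at most $\Gamma'=C(\log n)^5$, with probability at least $1-1/n$. For $k=\hat k_3$ and any $l$,

$$\|f_k-s\|_2^2-\|f_l-s\|_2^2\le2\langle z^--s,f_k-f_l\rangle\le2\Gamma'\big(\|f_k-s\|_2+\|f_l-s\|_2\big).$$

Hence $\|f_k-s\|_2\le\|f_l-s\|_2+2\Gamma'$, and the result follows. □

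## 7. Appendix

*Proof of Proposition 2.1.* We have $|g(r,v)|\le|v|$, and $g$ is 2-Lipschitz in $r$ and 1-Lipschitz in $v$. Let $\hat G_i$ be the double integral in (2). Since $F_i(z)-s_i=\rho_i(z)+e_i$,

$$Y=\sum_iX_i,\qquad X_i=\hat G_i-g(\rho_i(z),e_i),\qquad|X_i|\le B+|e_i|.$$

Let $\mathbb E_i$ integrate over $z_i$ alone. Fix the other coordinates, and write $r(x)$ for the value of $\rho_i$ when $z_i=x$. Put

$$G(\theta)=\int g(r(x),x-\theta)\,\varphi(x-\theta)\,\mathrm dx.$$

Whatever $r$ is, $G$ is bounded and Lipschitz with constant $\int(1+v^2)\varphi(v)\,\mathrm dv=2$. Moreover, $\hat G_i=(G*K^\sharp)(z_i)$ and $\mathbb E_i\,g(\rho_i(z),e_i)=G(s_i)$. Therefore

$$|\mathbb E_iX_i|=|(G*K_{T_0})(s_i)-G(s_i)|\le C/T_0.$$

Part 1 follows, with $Y_1=\sum_i\mathbb E_iX_i$, $Y_2=\sum_i\xi_i$ and $\xi_i=X_i-\mathbb E_iX_i$.

For part 2 we use a variant of the second-order Stein argument [2]. Since $\mathbb E_i\xi_i=0$, for $i\ne j$,

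$$\mathbb E\xi_i\xi_j=\mathbb E(\xi_i-\mathbb E_j\xi_i)(\xi_j-\mathbb E_i\xi_j)\le\tfrac12\mathbb E(\partial_j\xi_i)^2+\tfrac12\mathbb E(\partial_i\xi_j)^2,$$

by the Gaussian Poincaré inequality. For fixed $z_i$, the function $\xi_i$ is $8\Lambda B$-Lipschitz in the other coordinates. Also $\mathbb E\xi_i^2\le4B^2$. Summing gives $\mathbb EY_2^2\le4B^2n+64\Lambda^2B^2n$.

For part 3, let $F=P$ be an orthogonal projection. Then $\rho_i(z+x\mathbf 1_i)=\rho_i(z)+(P_{ii}-1)x$, so

$$|Y(z)-Y(z')|\le2(B+1)\|(P-I)(z-z')\|_1+\|z-z'\|_1\le5B\sqrt n\,\|z-z'\|_2.$$

Gaussian concentration and $|\mathbb EY|\le C\Delta_n$ finish the proof. □

*Proof of Lemma 5.1.* We use a Cantor set of dimension $1/2$. Sets of fractional dimension serve a related purpose in the counterexamples to weak-type wavelet estimates in [6]. Until $\beta$ is fixed, constants do not depend on it.

Put $b_l=b\beta^{2l}$, $E_0=\{0,\dots,b-1\}$ and

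$$E_{l+1}=\bigcup_{p=0}^{\beta-1}(E_l+p\beta b_l).$$

Then $E_l\subset[0,b_l)$ and $|E_l|=b\beta^l$. Let $E=E_J$, $m=|E|=\sqrt b\,m_u$ and $c_j=\langle\mathbb 1_E,\psi_j\rangle$. Define

$$u=b^{-1/2}\sum_{\ell_j\le b_J,\ |c_j|>\sqrt b/J}c_j\psi_j.$$

The basis vectors in this sum are supported in $[-2Db_J,(2D+1)b_J)$.

*Basic estimates.* The set $E$ consists of $\beta^{J-l}$ translates of $E_l$ by distinct multiples of $\beta b_l$. We call them clusters of order $l$. For $y\ge1$, the number of these clusters that meet an arc of length $yb_l$ is at most

$$CN(y),\qquad N(y)=\min(1+y/\beta,\sqrt y).\tag{14}$$

The bound $1+y/\beta$ comes from the spacing. For the bound $\sqrt y$, write $y=\beta^{2i}y'$ with $1\le y'<\beta^2$. If $l+i\ge J$, there are at most $\beta^i$ clusters in all. Otherwise, apply the first bound at order $l+i$ and use $\beta^i(1+y'/\beta)\le2\sqrt y$.

It follows that

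$$|c_j|\le C\sqrt{b/y}\;N(y)\qquad\text{if }\ell_j=yb_l,\ y\ge1.\tag{15}$$

Since also $|c_j|\le\|\psi_j\|_1\le C\sqrt{\ell_j}$, we have $|c_j|\le C\sqrt b$ for all $j$.

At a scale $yb_l$ with $y\ge1$, each cluster of order $l$ meets at most $C$ supports. At scales below $b$, the basis vectors have zero sum, so $c_j=0$ unless the support contains an endpoint of a cluster of order 0. Thus

$$\sum_{\ell_j=yb_l,\ c_j\ne0}\sqrt{\ell_j}\le Cm\sqrt{y/b}\qquad\text{if }y\ge1\text{ or }l=0.\tag{16}$$

*Proof of (c).* Fix $0\le l<J$ and $x\in\{\beta^{1/4},\beta^{3/4}\}$. Let $O_x$ be the set of points within distance $xb_l$ of $E$, and put $a_j=c_j\langle\psi_j,\mathbb 1_{O_x}\rangle$. By Parseval's identity, $\sum_ja_j=m$. Since $t\ge1/J$, the quantity $\sqrt b\,\langle H_tu,\mathbb 1_{O_x}\rangle$ is the sum of the $a_j$ over the *kept* indices, those with $\ell_j\le b_J$ and $|c_j|>t\sqrt b$. Write $\ell_j=yb_l$. There are three ranges.

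- If $y\le x/(2D)$, a support that meets $E$ lies inside $O_x$. Hence $a_j=0$.

- If $y>x\beta^{1/16}$, then (14) gives $|\langle\psi_j,\mathbb 1_{O_x}\rangle|\le Cxb_lN(y)/\sqrt{\ell_j}$. By (3), the sum of $|a_j|$ over this scale is at most $CmxN(y)/y$. Use $N(y)\le1+y/\beta$ for $y\le\beta^2$, and $N(y)\le\sqrt y$ beyond. The sum over all these dyadic scales is at most $Cm\beta^{-1/16}$.

- In the remaining range, $1\le y\le\beta$ when $\beta$ is large. If $x=\beta^{3/4}$, then (15) gives $|c_j|\le C\sqrt b\,\beta^{-3/8}<t\sqrt b$, so no index is kept. If $x=\beta^{1/4}$, then $y\le\beta^{5/16}$. By (16), the indices that are not kept contribute at most $Ctm\beta^{5/32}\le Cm\beta^{-3/32}$.

Fix $\beta$ large. Then $\langle H_tu,\mathbb 1_{O_x}\rangle$ is at least $3m_u/4$ for $x=\beta^{1/4}$, and at most $m_u/4$ for $x=\beta^{3/4}$. So $|H_tu|$ has mass at least $m_u/2$ on the shell

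$$\{i:\beta^{1/4}b_l<\operatorname{dist}(i,E)\le\beta^{3/4}b_l\}.$$

The $J$ shells are disjoint, which proves (c).

*Proof of (a) and (b).* Constants may now depend on $\beta$. Sum (16) over the scales up to $b$, and over $1<y\le\beta^2$ for each $l<J$. This gives

$$\sum_{\ell_j\le b_J,\ c_j\ne0}\sqrt{\ell_j}\le CJm_u,\tag{17}$$

and (a) follows.

The part of $\mathbb 1_E$ at scales above $b_J$ is bounded pointwise by $\sum_{\ell>b_J}Cm/\ell\le Cm/b_J$. It equals $\mathbb 1_E$ minus the part at scales up to $b_J$, so it vanishes outside an arc of length $Cb_J$. Both parts therefore have $L_1$ norm at most $Cm$. By (17), deleting the coefficients with $|c_j|\le\sqrt b/J$ changes the second part by at most $Cm$ in $L_1$. Hence $\|u\|_1\le Cm_u$.

Finally, a scale $\ell$ present in $u$ satisfies $C\sqrt\ell\ge\sqrt b/J$, and it contributes at most $C/\sqrt\ell$ to $\|H_tu\|_\infty$. Summing over scales completes (b). □

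*Proof of Lemma 5.2.* Let $\pi_0^0$ be the point mass at 0. For $v\ne0$, let $\pi_v^0$ be the centered law on the two points $v$ and $-(\gamma/T)\operatorname{sign}v$. It gives mass at least $1-\gamma$ to $v$, has variance $|v|\gamma/T\le\gamma^3/T^2$, and satisfies $\mathbb E|r-v|=|v|$.

Put $k_v=K_T*\pi_v^0-K_T$. This function has zero integral and zero first moment. Let $\nu_T$ be the probability density proportional to $(1+T|x|)^{-4}$. By Taylor's formula,

$$|k_v(x)|\le\tfrac12\gamma^3T\sup_{|w|\le1}|K''(Tx+w)|\le p\,\nu_T(x),\qquad p=C\gamma^3<1.$$

Hence

$$\pi_v=(1-p)\pi_v^0+\big(p\nu_T-(1-p)k_v\big)(x)\,\mathrm dx$$

is a centered probability law. On $[-T,T]$ its characteristic function equals $1-p+p\hat\nu_T$, which does not depend on $v$.

Its continuous part has density at most $2p\nu_T$. This gives the variance bound, and $\mathbb E|r-v|\le|v|+Cp/T\le|v|+C\gamma A$. Since $r$ is centered, for $v\ne0$,

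$$\mathbb E|r|=2\mathbb E(r\operatorname{sign}v)_+\ge2(1-p)(1-\gamma)|v|.\qquad\square$$
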